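\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\clip}{\mathfrak{c}}
\newcommand{\lo}{\underline{a}}
\newcommand{\up}{\overline{a}}

\begin{document}

\title{Sharp neuron counts for the representation of maximum convolutions
by artificial neural networks with bounded parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum convolution $F(x)=\max_k(y_k-\|x-p_k\|_1)$ of $K$ data points is a
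standard approximant in error analyses for deep learning, because a ReLU network
with bounded parameters represents it exactly. We determine how many neurons an
exact representation needs in the worst case, in every fixed dimension $d$.
Without a bound on the parameters the answer is of order $\sqrt K$. Under any
bound which does not depend on the data it is $(d+1+o(1))K$. Both values are
attained with a number of layers that depends only on $d$. For data of precision
$2^{-b}$ and parameters bounded by $B$ the answer is of order
$\min\{K,\sqrt{K+b/\log(2B)}\}$, and there is a corresponding result for
restricted depth. The main lower bound rests on the observation that a neuron can
resolve only one length scale at a given point.
\end{abstract}

\tableofcontents

\section{Introduction}

An overall error analysis for the training of a deep neural network (DNN) asks two
things of the approximating network. It should be small, and so should its
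parameters, since both quantities enter the bounds for the generalization error
and for the optimization error. For Lipschitz continuous targets a common choice
is the \emph{maximum convolution}
\begin{equation}\label{eq:F}
 F(x)=\max_{k\in\{1,\dots,K\}}\bigl(y_k-\|x-p_k\|_1\bigr),\qquad x\in\R^d,
\end{equation}
of data $(p_k,y_k)\in[0,1]^d\times[0,1]$, which is McShane's extension formula
\cite{McShane} (cf., e.g., \cite{BJK,HGK,JKW,JR} and \cite[Theorem 9.6]{PZ}).
Jentzen \& Riekert \cite[Lemma 3.12]{JR} represent $F$ exactly by a ReLU network
with $\lceil\log_2K\rceil+1$ hidden layers, about $(2d+3)K$ neurons, and
parameters bounded by $2$. They prefer this network to constructions with faster
approximation rates, in part because its parameters are under control.

This raises the question of what that control costs. How many neurons does
\eqref{eq:F} require, and how does the answer depend on the admissible size of the
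parameters? Theorem~\ref{thm:intro} gives the answer in the cases where it is
simplest to state. Throughout, only hidden neurons are counted, and the parameters
of a DNN are its weights and biases.

\begin{theorem}\label{thm:intro}
Let $d\in\N$. For $K\in\N$, $b\in[1,\infty]$ let $\cF(K,b)$ be the set of all
functions \eqref{eq:F} whose data $(p_k,y_k)\in[0,1]^d\times[0,1]$ satisfy for all
$s\in\{-1,1\}^d$, $k,l\in\{1,\dots,K\}$ that
\begin{equation}\label{eq:precision}
 \bigl|y_k-y_l+\langle s,p_k-p_l\rangle\bigr|\in\{0\}\cup[2^{-b},\infty).
\end{equation}
For $B\in[1,\infty]$, $H\in\N\cup\{\infty\}$ let $\nn(K,b,B,H)$ be the infimum of
all $N\in\N$ such that every $F\in\cF(K,b)$ is the realization of a ReLU network
with at most $N$ neurons, at most $H$ hidden layers, and parameters of absolute
value at most $B$. Then there exists $C\in\N$ such that for all $K\in\N$,
$b\in[\log_2(2K),\infty]$, $B\in[1,\infty)$, $H\in\{C,C+1,\dots\}\cup\{\infty\}$
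\begin{enumerate}[(i)]
\item it holds that $C^{-1}\sqrt K\le\nn(K,b,\infty,H)\le C\sqrt K$,
\item it holds that
\[
 (d+1)K-1\le\nn(K,\infty,B,H)\le(d+1)K+CK^{1-1/C},
\]
\item it holds that
\[
 \frac1C\le
 \frac{\nn(K,b,B,\infty)}{\min\bigl\{K,\sqrt{K+b/\log_2(2B)}\bigr\}}\le C,
\]
\item and, if $H<\infty$, it holds that
\[
 \frac1{CH}\le
 \frac{\nn(K,b,B,H)}{\min\bigl\{K,\sqrt K+b/\log_2(2BK)\bigr\}}\le C.
\]
\end{enumerate}
\end{theorem}

We derive Theorem~\ref{thm:intro} from Theorem~\ref{thm:main}, which treats
neurons, depth, and parameter size jointly, and from
Proposition~\ref{prop:constant}, which supplies the leading constant in (ii).

Let us comment on the statement. Condition \eqref{eq:precision} says that parallel
affine pieces of the $K$ cones in \eqref{eq:F} either coincide or differ by at
least $2^{-b}$. It holds if all data are integer multiples of $2^{-b}$, it is void
for $b=\infty$, and every data set satisfies it for some finite $b$. By (i), the
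number of neurons can be reduced to the order $\sqrt K$. By (ii), no such
reduction is possible under a bound on the parameters which is uniform in the
data, however fast this bound grows with $K$ and however deep the network is. The
network then needs one \emph{neuron}, and not just one parameter, for all but one
of the $(d+1)K$ numbers in the data. So the neuron count of
\cite[Lemma 3.12]{JR} has the optimal order among such constructions, although
the factor $2d+3$ can be lowered to $d+1$ and the depth to a constant. Items (iii)
and (iv) describe the transition. For instance, $O(\sqrt K)$ neurons with
parameters in $[-1,1]$ suffice precisely if $b=O(K)$, and at bounded depth
precisely if $b=O(\sqrt K\log K)$. Our constants grow very quickly with $d$, so
the upper bounds are meant for fixed $d$ and large $K$. They concern exact real
arithmetic, and we make no claim about training.

The closest earlier results are the following. For $d=1$ the upper bound in (i) is
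essentially the representation of free knot splines by Daubechies et al.\
\cite{DDFHP}; see also Hong \& Kratsios \cite{HK}. In higher dimensions
$O(\sqrt K)$ neurons are known to interpolate $K$ points (cf., e.g., Yun, Sra, \&
Jadbabaie \cite{YSJ}), but without control between the points, while the
representations of \eqref{eq:F} cited above use at least of order $K$ neurons.
Item (i) yields interpolation with the optimal Lipschitz constant by $O(\sqrt K)$
neurons in every fixed dimension (Corollary~\ref{cor:interpolation}). Siegel
\cite{Siegel} shows that interpolation at irregularly spaced points requires of
order $K$ parameters, which forces of order $\sqrt K$ neurons. Yang \& Yang
\cite{YY} relate width and depth to the separation of the points, and Li et al.\
\cite{LSYZ} study the trade-off between network size and parameter size for
approximation. For the depth needed at unrestricted width we refer to Brunck et
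al.\ \cite{BHRSY}. To the best of our knowledge, (i) is new for $d\ge2$, and the
lower bound in (ii) as well as (iii) and (iv) are new even for $d=1$.

Section~\ref{sec:basics} fixes the notation and provides two general tools.
Section~\ref{sec:lower} contains the lower bounds. In Section~\ref{sec:calculus}
we develop a calculus that lets a DNN with moderate weights compute at very small
length scales. Section~\ref{sec:upper} applies it to maximum convolutions, and
Section~\ref{sec:overall} puts the estimates together.

\section{Basics on deep neural networks (DNNs)}\label{sec:basics}

After the definitions in Subsection~\ref{ss:def} we show how to remove large
parameters (Subsection~\ref{ss:rescale}) and random choices
(Subsection~\ref{ss:derandomize}) from a construction. The first argument is a
routine use of positive homogeneity. The second is the double sampling argument of
Vapnik and Chervonenkis in the form given by Haussler \& Welzl \cite{HW}; see
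Jukna \cite{Jukna} for related ways to derandomize circuits over the reals.

\subsection{DNNs and maximum convolutions}\label{ss:def}

From now on $d\in\N$ is fixed, $m=2^d$, and the constants hidden in $O(\cdot)$
depend only on $d$. We write $t_+=\max\{t,0\}$,
$\clip_{u,v}(t)=\max\{u,\min\{t,v\}\}$, and $\one=(1,\dots,1)$. The symbol $[A]$
equals $1$ if the statement $A$ is true and $0$ otherwise.

\begin{definition}[DNNs]
A DNN with $h$ hidden layers of widths $\ell_1,\dots,\ell_h\in\N$ is a sequence
$\Phi$ of affine maps $A_i\colon\R^{\ell_{i-1}}\to\R^{\ell_i}$,
$i\in\{1,\dots,h+1\}$, where $\ell_0=d$ and $\ell_{h+1}=1$. The matrix entries are
its weights, the constant terms are its biases, and it has $\ell_1+\dots+\ell_h$
neurons. Let $g_1=A_1$ and $g_{i+1}(x)=A_{i+1}(g_i(x)_+)$, with the positive part
taken componentwise. The components of $g_1,\dots,g_h$ are the
\emph{preactivations} of the neurons, and $\Phi(x)=g_{h+1}(x)$ is the
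\emph{realization}.
\end{definition}

Repeating data points shows that $\cF(K,b)$ increases with $K$. It also increases
with $b$. The upper bounds use the following form of \eqref{eq:F}.

\begin{lemma}\label{lem:maxmin}
Let $(p_k,y_k)$, $k\in\{1,\dots,K\}$, be data as in Theorem~\ref{thm:intro} and let
$\delta=2^{-b}/(2d+1)$. Then there exist $a_1,\dots,a_K\in[0,1]^m$ and an affine
map $\zeta\colon\R^d\to\R^m$ with coefficients in $[-1,1]$ such that
\[
 y_k-\|x-p_k\|_1=(2d+1)\min\nolimits_j\bigl(\zeta_j(x)-a_{k,j}\bigr)
\]
and $|a_{k,j}-a_{l,j}|\in\{0\}\cup[\delta,1]$ for all $x,k,l,j$.
\end{lemma}

\begin{proof}
Index the coordinates of $\R^m$ by $s\in\{-1,1\}^d$. Since
$-\|x\|_1=\min_s\langle s,x\rangle$, we may take
$\zeta_s(x)=(\langle s,x\rangle+d+1)/(2d+1)$ and
$a_{k,s}=\zeta_s(p_k)-y_k/(2d+1)$.
\end{proof}

\subsection{Trading parameter size for neurons}\label{ss:rescale}

\begin{lemma}\label{lem:rescale}
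Let $\Phi$ be a DNN with $h$ hidden layers, $n$ neurons, and parameters bounded by
$A\ge1$. Let $B\ge1$ and $w,p\in\N$ satisfy $(Bw)^p\ge A^{h+1}$. Then there exists
a DNN with the same realization, $h+p$ hidden layers, $n+2wp$ neurons, and
parameters bounded by $B$.
\end{lemma}

\begin{proof}
Divide the weights of the $i$-th affine map by $A$ and its biases by $A^i$. The
parameters are now bounded by $1$ and the realization is $A^{-h-1}\Phi$. A hidden
layer with $w$ copies of $u_+$, $w$ copies of $(-u)_+$, and outgoing weights
$\pm\beta$ multiplies a scalar $u$ by $\beta w$. Append $p$ such layers, with
$\beta\in(0,B]$ chosen such that $(\beta w)^p=A^{h+1}$.
\end{proof}

\subsection{From random DNNs to exact representations}\label{ss:derandomize}

\begin{lemma}\label{lem:median}
For every $c\in\N$ there exist $K_0\in\N$ and an odd $T\in\N$ with the following
property. Let $K\ge K_0$ and $F\in\cF(K,\infty)$. Let $\Phi$ be a random DNN which
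takes finitely many values, each with at most $c$ hidden layers and at most $cK$
neurons, and assume for all $x\in\R^d$ that $\P(\Phi(x)\ne F(x))\le K^{-1/c}$.
Then $F$ is the pointwise median of the realizations of $T$ values of $\Phi$.
\end{lemma}

\begin{proof}
Let $\Phi_1,\dots,\Phi_M$ be independent copies of $\Phi$, where
$M=\lfloor K^{1/c}\rfloor$, and put $W(x)=\{i\colon\Phi_i(x)\ne F(x)\}$. Recall
that $n$ affine functions on $\R^d$ have at most
$\sum_{i\le d}2^i\binom ni\le(2n+1)^d$ sign patterns in $\{-,0,+\}^n$. Partition
$\R^d$ by the signs of the differences of the $mK$ affine pieces in \eqref{eq:F}.
Refine the partition layer by layer by the signs of the preactivations of all
$\Phi_i$, and finally by the signs of the functions $\Phi_i-F$. In each step the
functions in question are affine on the current parts. Hence $W(x)$ takes at most
$(2cm^2K^2+1)^{d(c+2)}\le K^{c_1}$ values, where $c_1\in\N$ depends only on $c$
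and $d$.

Let $t=cc_1+1$ and $T=2t-1$, and let $K$ be so large that $M\ge T$. Let $A$ be the
event that $|W(x)\cap\{1,\dots,T\}|\ge t$ for some $x$. Let $A'$ be the event that
this holds for some $x$ with $|W(x)|\le2t$. Condition on $\Phi_1,\dots,\Phi_T$
and, on $A$, fix such a point $x$. By Markov's inequality, with probability at
least $1/2$ at most one of the other copies is wrong at $x$. Thus
$\P(A)\le2\P(A')$. A uniformly random permutation of the copies preserves their
joint law. It moves at least $t$ elements of a given set of size at most $2t$ into
$\{1,\dots,T\}$ with probability at most $4^t(T/M)^t$. Consequently,
\[
 \P(A)\le2K^{c_1}(8t/M)^t<1
\]
for large $K$. Outside $A$, a majority of $\Phi_1(x),\dots,\Phi_T(x)$ equals
$F(x)$ for every $x$.
\end{proof}

\section{Lower bounds for the number of neurons}\label{sec:lower}

For $t>0$ and $g\colon\R^d\to\R$ let
\[
 \Delta_tg=g(2t\one)-2g(t\one)+g(0).
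\]
This difference vanishes if $g-g(0)$ is positively homogeneous. At distance $t$
from the origin, a neuron with preactivation $g$ acts linearly if $|g(0)|\gg t$,
and it almost preserves homogeneity if $|g(0)|\ll t$. So each neuron can contribute
to $\Delta_t$ for one range of $t$ only. Subsection~\ref{ss:scale} makes this
precise, and Subsection~\ref{ss:hard} exhibits maximum convolutions with
$(d+1)K-1$ relevant ranges. Subsection~\ref{ss:count} records the usual dimension
count.

\subsection{One scale per neuron}\label{ss:scale}

\begin{lemma}\label{lem:scale}
Let $N,H\in\N$, $B\in[1,\infty)$, $\Lambda=(B(1+N/H))^H$, and $t>0$. Let $\Phi$ be
a DNN with at most $N$ neurons, at most $H$ hidden layers, weights bounded by $B$,
and arbitrary biases, and assume $|\Delta_t\Phi|\ge t$. Then some neuron has a
preactivation $g$ with
\[
 \frac t{2\Lambda}<|g(0)|<2d\Lambda t.
\]
\end{lemma}

\begin{proof}
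Let $\ell_1,\dots,\ell_h$ be the widths. The inequality of arithmetic and geometric
means gives $\prod_{i=1}^hB(1+\ell_i)\le\Lambda$. In particular, for every
preactivation $g$ the function $u\mapsto g(u\one)$ is $d\Lambda$-Lipschitz.

Suppose that the assertion fails and put $\tau=t/(2\Lambda)$. If
$|g(0)|\ge2d\Lambda t$, then $g$ does not change sign between $0$ and $2t\one$, so
$|\Delta_t(g_+)|\le|\Delta_tg|$. Otherwise $|g(0)|\le\tau$, and the identity
$2u_+=(2u)_+$ shows that
\[
 |\Delta_t(g_+)|\le|g(2t\one)-2g(t\one)|+|g(0)|\le|\Delta_tg|+2\tau.
\]
Let $D_i$ be the maximum of $|\Delta_tg|$ over the components $g$ of $g_i$. Then
$D_1=0$ and $D_{i+1}\le B\ell_i(D_i+2\tau)$, whence
$D_{i+1}+2\tau\le B(1+\ell_i)(D_i+2\tau)$. We obtain
$|\Delta_t\Phi|=D_{h+1}<2\tau\Lambda=t$, a contradiction.
\end{proof}

\subsection{Maximum convolutions with many scales}\label{ss:hard}

\begin{lemma}\label{lem:hard}
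Let $K,c\in\N$, $n=(d+1)K-1$, and $\varepsilon=2^{-c}\le1/(4d)$. Then there exists
$F\in\cF(K,cn)$ such that $|\Delta_tF|\ge t$ for all
$t\in\{\varepsilon,\varepsilon^2,\dots,\varepsilon^n\}$.
\end{lemma}

\begin{proof}
Put $p_{k,i}=\varepsilon^{(k-1)(d+1)+i}$, $\tau_k=\varepsilon^{k(d+1)}$, and
\[
 \eta_k=\sum_{l=k}^{K-1}\bigl(2d\tau_l-2\|p_{l+1}\|_1\bigr),
 \qquad y_k=\|p_k\|_1-\eta_k.
\]
Since $0\le\eta_k\le4d\tau_k\le p_{k,d}$ and $\|p_k\|_1\le d\varepsilon$, all data
lie in $[0,1]$. They are integer multiples of $\varepsilon^n$, so they define a
function $F\in\cF(K,cn)$. We have $F(u\one)+du=\max_k\varphi_k(u)$, where
\[
 \varphi_k(u)=-\eta_k+2\sum_{i=1}^d\min\{u,p_{k,i}\}.
\]
For $k<K$ the difference $\varphi_k-\varphi_{k+1}$ is nondecreasing and vanishes at
$\tau_k$. Hence the maximum equals $\varphi_k$ on $[\tau_k,\tau_{k-1}]$, where this
interval is to be extended to $+\infty$ for $k=1$ and to $-\infty$ for $k=K$. Its
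slope jumps by $-2$ at each $p_{k,i}$, by $2d$ at $\tau_1,\dots,\tau_{K-1}$, and
nowhere else. Up to an affine function, $F(u\one)$ therefore equals
$\sum_{j=1}^n\gamma_j(u-\varepsilon^j)_+$ with $\gamma_j\in\{-2,2d\}$. For
$t=\varepsilon^i$ this gives
\[
 |\Delta_tF|=\Bigl|\sum_{j=i}^n\gamma_j\varepsilon^j\Bigr|
 \ge\Bigl(2-\frac{2d\varepsilon}{1-\varepsilon}\Bigr)t\ge t.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:lower}
Let $K,N,H\in\N$, $b\in[1,\infty]$, $B\in[1,\infty)$, $\Lambda=(B(1+N/H))^H$, and
assume $\nn(K,b,B,H)\le N<(d+1)K-1$. Then
\[
 b<(N+d+1)\bigl\lceil\log_2(4d\Lambda^2)\bigr\rceil.
\]
\end{prop}

\begin{proof}
Let $c=\lceil\log_2(4d\Lambda^2)\rceil$, $\varepsilon=2^{-c}$,
$K'=\lceil(N+2)/(d+1)\rceil$, and $n=(d+1)K'-1$. Then $K'\le K$ and
$N<n\le N+d+1$. Suppose that $b\ge cn$. Then the function which
Lemma~\ref{lem:hard} provides for $K'$ belongs to $\cF(K,b)$, so it is realized by
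a DNN as in Lemma~\ref{lem:scale}. Hence each of the intervals
$(\varepsilon^i/(2\Lambda),2d\Lambda\varepsilon^i)$, $i\in\{1,\dots,n\}$, contains
$|g(0)|$ for some neuron. These intervals are disjoint, which contradicts $N<n$.
\end{proof}

The proof uses only $2n+1$ values of $F$. It therefore applies equally to DNNs
which merely interpolate these values.

\subsection{Counting parameters}\label{ss:count}

\begin{lemma}\label{lem:count}
Let $K,N\in\N$ and $b\ge\log_2(2K)$ satisfy $\nn(K,b,\infty,\infty)\le N$. Then
$K\le(N+1)(N+d+1)$.
\end{lemma}

\begin{proof}
Let $p_k=(k/K,0,\dots,0)$. For every $y\in[0,1/(2K)]^K$ condition
\eqref{eq:precision} holds and $F(p_k)=y_k$ for all $k$. There are finitely many
architectures with at most $N$ neurons, and each has at most $(N+1)(N+d+1)$
parameters. The vector $(\Phi(p_k))_k\in\R^K$ is a locally Lipschitz function of
the parameters. With fewer than $K$ parameters it ranges over a null set.
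\end{proof}

\section{DNN computations at a variable scale}\label{sec:calculus}

A DNN with moderate weights cannot switch a signal from $0$ to $1$ across a tiny
distance $\rho$, but it can switch it from $0$ to $\rho$. We therefore store
discrete information with an amplitude $\rho$ that depends on the input.
Subsection~\ref{ss:elementary} shows that logical operations and table lookups
work at every amplitude. Splitting a table of size $K$ into $\sqrt K$ pages is a
classical device (cf.\ Lupanov \cite{Lupanov}, and \cite{DDFHP,YSJ} for DNNs).
Subsection~\ref{ss:lengths} converts between real and discrete information. It is
the only place where $b$ affects the number of neurons.
Subsection~\ref{ss:maxima} computes maxima at bounded depth. It uses the
inclusion--exclusion formula attached to the Scarf complex of Bayer, Peeva, \&
Sturmfels \cite{BPS}, whose short proof we include.

In this section and the next, let $K\ge2$, $Q\in[K,\infty)$, $b\in[1,\infty]$, and
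\begin{equation}\label{eq:setting}
 J=2m(m+1),\quad r=\lceil K^{1/J}\rceil,\quad\delta=\frac{2^{-b}}{2d+1},\quad
 R=\min\Bigl\{K,\sqrt K+\frac b{\log_2Q}\Bigr\}.
\end{equation}
Note that $r^{m(m+1)}=O(\sqrt K)$ and $\sqrt K\le R$.

\subsection{Elementary operations}\label{ss:elementary}

\begin{definition}[Circuits]
A \emph{circuit} extends a list of real inputs in $O(1)$ rounds. Each appended
number has the form $A$ or $A_+$, where $A$ is an affine function, with
coefficients bounded by $Q^{O(1)}$, of the numbers available before the round. The
\emph{cost} of the circuit is the number of appended numbers.
\end{definition}

A circuit with $n$ inputs and cost $c$ can be realized by $O(1)$ hidden layers of
width at most $2(n+c)$ with parameters bounded by $Q^{O(1)}$: the $i$-th layer
holds $w_+$ and $(-w)_+$ for each number $w$ available after round $i$. Maxima,
minima, and medians of $O(1)$ numbers have cost $O(1)$, and so does clipping
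between two available numbers. We may combine any number of instances of one
operation in parallel and $O(1)$ operations in sequence, and the costs add up.

\begin{definition}[Scales]
Let $\rho\ge0$ be an available number. An integer $n$ with $0\le n\le K^{O(1)}$ is
\emph{stored at scale $\rho$} if $\rho n$ is available. It is called a \emph{bit}
if $n\in\{0,1\}$. An available real number $w$ is \emph{of scale $\rho$} if
$|w|\le Q^{O(1)}\rho$.
\end{definition}

In what follows $\rho$ is an input, so the circuits do not depend on it. At scale
$0$ all these numbers vanish, and all the operations below return $0$.

\begin{lemma}\label{lem:ops}
For integers stored at scale $\rho$ and real numbers of scale $\rho$, circuits can
perform the following operations.
\begin{enumerate}[(i)]
\item Compare two integers, or form a conjunction or disjunction of any number of
bits and negated bits, at cost $O(1)$.
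\item Multiply a real number by a bit at cost $O(1)$, and hence select the $i$-th
of $q$ real numbers or integers, for a stored $i$, at cost $O(q)$.
\item Compute the digits of an integer in base $r$, or store the integer at another
available scale $\sigma\le Q^{O(1)}\rho$, at cost $O(r)$.
\item Given a stored $i$, return $\rho$ times the $i$-th row of a fixed real table
at cost $O(\sqrt K)$, provided that the table has $O(K)$ entries, $O(\sqrt K)$
columns, and entries bounded by $Q^{O(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $n\in\Z$ we have $\rho[n\ge1]=(\rho n)_+-(\rho n-\rho)_+$. Applying this to
integer affine combinations of stored integers proves (i). If $\beta$ is a bit and
$|w|\le\lambda\rho$, then
\[
 \beta w=\bigl(w-\lambda(\rho-\rho\beta)\bigr)_+
 -\bigl(-w-\lambda(\rho-\rho\beta)\bigr)_+,
\]
which proves (ii). An integer $n\le K^{O(1)}$ has $O(1)$ digits. If $n<r^{i+1}$,
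then its digit at position $i$ is $\sum_{c=1}^{r-1}[n\ge cr^i]$. Subtracting and
repeating writes $n$ as a linear combination of $O(r)$ bits. For
$\sigma\le\lambda\rho$ each bit is transferred by
$\sigma\beta=\min\{\sigma,\lambda\rho\beta\}$. This proves (iii).

For (iv), let $q$ be the number of columns and group the rows into pages of
$\lceil\sqrt K/q\rceil$ consecutive rows. There are $O(\sqrt K)$ pages with
$O(\sqrt K)$ entries each. By (i) we obtain for each page the bit which says
whether it contains row $i$. A linear function of these stored bits yields $\rho$
times the contents of the correct page, and also the position of row $i$ in it.
Now select the row by (ii).
\end{proof}

\subsection{Comparisons and stored lengths}\label{ss:lengths}

A comparison of real numbers is discontinuous, so a circuit gets it wrong on some
inputs. We make this unlikely by a random threshold. Let $\xi$ be uniformly
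distributed on $\{1,1+\frac1K,\dots,2-\frac1K\}$. It enters the coefficients of the
circuit and is not an input.

\begin{lemma}\label{lem:compare}
There is a random circuit of cost $O(q)$ which, given $\rho\ge0$ and
$w_1,\dots,w_q\in\R$, stores all bits $[w_i>\xi\rho]$ at scale $\rho$ with
probability at least $1-q/K$.
\end{lemma}

\begin{proof}
We have $\clip_{0,\rho}(K(w_i-\xi\rho))=\rho[w_i>\xi\rho]$ unless
$\xi\rho<w_i<(\xi+\frac1K)\rho$. For each $i$ this excludes at most one value of
$\xi$.
\end{proof}

\begin{lemma}\label{lem:load}
Fix a table with $O(K)$ entries in $[\delta,1]$ and $O(r)$ columns. There is a
random circuit of cost $O(R)$ which, given $\rho\in[0,2Q]$ and a row number stored
at scale $\rho$, returns $\min\{\rho,g\}$ for all entries $g$ of that row with
probability at least $1-1/K$.
\end{lemma}

\begin{proof}
If $R=K$, compute $\min\{\rho,g\}$ for every entry of the table and select the row.
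So assume $R<K$ and put $S=\lceil\log_Q(2/\delta)\rceil=O(R)$.

For $s\in\{0,\dots,S\}$ store the bit $\beta_s=[\rho>\xi Q^{-s}]$ at the constant
scale $Q^{-s}$ as in Lemma~\ref{lem:compare}. The intervals
$(\xi Q^{-s},(\xi+\frac1K)Q^{-s})$ are disjoint for different pairs $(s,\xi)$, so
all these bits are correct with probability at least $1-1/K$. With $\beta_{-1}=0$,
form
\[
 \sigma=\sum_{s=0}^SQ^{-s}(\beta_s-\beta_{s-1})\qquad\text{and}\qquad
 \sum_{s=0}^SsQ^{-s}(\beta_s-\beta_{s-1}).
\]
Both sums are linear in the numbers $Q^{-s}\beta_s$ with coefficients of size
$O(K)$. If all $\beta_s$ vanish, then $\sigma=0$ and $\rho\le2Q^{-S}\le\delta$.
Otherwise let $s_0=\min\{s\colon\beta_s=1\}$. Then $\sigma=Q^{-s_0}$, the second
sum stores $s_0$ at scale $\sigma$, and $\sigma<\rho\le2Q\sigma$.

Write each entry as $g=\mu Q^{-t}$ with $\mu\in[1,Q)$ and $t\in\{0,\dots,S\}$. Move
the row number to scale $\sigma$ and look up $\sigma\mu$ and $\sigma t$ for the
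entries of the row by Lemma~\ref{lem:ops}(iv). For each of them compute the digits
$n_i$ of $n=(t-s_0+2)_+$, and then
\[
 \hat g=Q^{2-n}\sigma\mu.
\]
For the last step, start from $w=Q^2\sigma\mu$ and, for each of the $O(1)$ digit
positions $i$, replace $w$ by the $n_i$-th of the numbers $Q^{-cr^i}w$,
$c\in\{0,\dots,r-1\}$. This costs $O(r)$ per entry. Finally return
\[
 \rho-\bigl(\min\{\rho,2Q\sigma\}-\hat g\bigr)_+.
\]
If $\sigma=0$, this is $\rho=\min\{\rho,g\}$. If $\sigma>0$, it is
$\min\{\rho,\hat g\}$. Here $\hat g=g$ for $t\ge s_0-2$, while
$g>\hat g\ge Q^2\sigma\ge\rho$ for $t<s_0-2$. So the result is correct in all cases.
The total cost is $O(S+\sqrt K+r^2)=O(R)$.
\end{proof}

Each application of Lemma~\ref{lem:compare} or Lemma~\ref{lem:load} will use an
independent copy of $\xi$. Conditioning on the earlier copies shows that the
failure probabilities of a composite circuit add up.

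\subsection{Maxima at bounded depth}\label{ss:maxima}

\begin{lemma}\label{lem:max}
Let $q=O(K)$. There is a circuit of cost $O(q^{m+1})$ with the following property.
Its inputs are $\rho$, nonnegative real numbers $e_i$ of scale $\rho$, and bits
$\beta_i$ and integers $n_{i,1},\dots,n_{i,m}$ stored at scale $\rho$, for
$i\in\{1,\dots,q\}$. Let $A=\{i\colon\beta_i=1\}$. If there exist nonincreasing
functions $\varphi_1,\dots,\varphi_m$ with $e_i=\min_j\varphi_j(n_{i,j})$ for all
$i\in A$, then the circuit returns $\max(\{0\}\cup\{e_i\colon i\in A\})$.
\end{lemma}

\begin{proof}
Write $l<_ji$ if $(n_{l,j},l)$ precedes $(n_{i,j},i)$ lexicographically. By
inclusion--exclusion, the required maximum equals
\[
 \sum_{\varnothing\ne I\subseteq A}(-1)^{|I|-1}\min_{i\in I}e_i.
\]
Let $D(I)$ be the set of all $l\in A$ such that for every $j$ some $i\in I$
satisfies $l<_ji$. Both $D(I)$ and
$\min_{i\in I}e_i=\min_j\varphi_j(\max_{i\in I}n_{i,j})$ are determined by the
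largest elements of $I$ in the $m$ orders. Adding an element of $D(I)$ to $I$, or
removing one from $I$, does not change these largest elements. Doing so with
$\min D(I)$ cancels the terms with $D(I)\ne\varnothing$ in pairs.

If $D(I)=\varnothing$, every element of $I$ is largest in one of the orders, so
$|I|\le m$. For each of the $O(q^m)$ nonempty sets $I\subseteq\{1,\dots,q\}$ of
size at most $m$, Lemma~\ref{lem:ops}(i) yields the bit
$[I\subseteq A\text{ and }D(I)=\varnothing]$ at cost $O(q)$. Multiply it by
$\min_{i\in I}e_i$ and form the signed sum.
\end{proof}

\section{DNN representations for maximum convolutions}\label{sec:upper}

In Subsection~\ref{ss:tree} we arrange the data in a tree of bounded height whose
description has size $O(K)$. The tree follows the recursive grid method for
orthogonal range searching of Alstrup, Brodal, \& Rauhe \cite{ABR}. In
Subsection~\ref{ss:search} a circuit searches this tree. The difficulty is that
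each branch must be entered at a scale which is at least as large as the
correction it has to supply. Subsection~\ref{ss:constant} uses an
$\varepsilon$-net in the sense of \cite{HW} and hashing to reach the leading
constant $d+1$.

\subsection{A search tree}\label{ss:tree}

Here and in Proposition~\ref{prop:search} we assume that $K=r^J$ and $r\ge6$. Let
$a_1,\dots,a_K$ be as in Lemma~\ref{lem:maxmin}. For $P\subseteq\{1,\dots,K\}$ and
$z\in\R^m$ put
\[
 E_P(z)=\max\bigl(\{0\}\cup\{\min\nolimits_j(z_j-a_{k,j})\colon k\in P\}\bigr).
\]
This quantity is nondecreasing in $P$ and in $z$, and
\begin{equation}\label{eq:shift}
 E_P(z)=G+E_P(z-G\one)\qquad\text{whenever }0\le G\le E_P(z).
\end{equation}

\begin{definition}[Search tree]
A vertex $v$ of level $l\in\{0,\dots,J-1\}$ has a set $P_v$ of at most $r^{J-l}$
indices and sets $T_{v,1},\dots,T_{v,m}$ of \emph{thresholds}. The root has level
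$0$ and $P_v=\{1,\dots,K\}$. To form $T_{v,j}$, start with the corresponding set of
the parent or, at the root, with $\{\min_ka_{k,j},\max_ka_{k,j}\}$. Then sort the
numbers $a_{k,j}$, $k\in P_v$, with multiplicity and add every $r^{J-l-1}$-th of
them. If $l<J-1$, then $v$ has a child $(j,I)$ for each $j$ and each open interval
$I$ between consecutive elements of $T_{v,j}$. The index set of this child is
$\{k\in P_v\colon a_{k,j}\in I\}$.
\end{definition}

An open interval between consecutive thresholds contains $a_{k,j}$ for fewer than
$r^{J-l-1}$ indices $k\in P_v$. Hence the children have the required size, and at
level $J-1$ all $a_{k,j}$ with $k\in P_v$ are thresholds. Moreover,
$|T_{v,j}|\le Jr+2$. We can therefore number the vertices of level $l$ by integers
of size $O(r^l)$, such that the number of a child $(j,I)$ is an integer affine
function of the number of its parent, of $j$, and of the position of $I$.

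For $k\in P_v$ let $\lo_{k,j}\le a_{k,j}\le\up_{k,j}$ be the nearest elements of
$T_{v,j}$ from below and from above. We call $(\lo_k,\up_k)$ the \emph{box} of $k$.
For $l<J-1$ the box determines the children which contain $k$: they are the pairs
$(j,(\lo_{k,j},\up_{k,j}))$ with $\lo_{k,j}<\up_{k,j}$. The number of distinct boxes
is at most
\[
 q_l=\min\{r^{J-l},(2Jr+4)^m\}.
\]
The \emph{record} of $v$ lists
\begin{itemize}
\item the gaps between consecutive thresholds, which lie in $[\delta,1]$,
\item the positions of the thresholds of the parent within the sets $T_{v,j}$, and
\item the distinct boxes, each given by $2m$ positions.
\end{itemize}
We pad these lists to a common length with dummy entries, which are flagged by bits
and disregarded. The records of level $l$ then form a table with $O(r^l)$ rows and
$O(r+q_l)=O(\sqrt K)$ columns. It has $O(K)$ entries, so
Lemma~\ref{lem:ops}(iv) applies to its integer entries and Lemma~\ref{lem:load}
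applies to the gaps.

\subsection{Representations of the optimal order}\label{ss:search}

\begin{definition}[Queries]
A \emph{query} of level $l$ consists of a scale $\rho\in[0,3^l]$, a vertex $v$ of
level $l$, thresholds $t_j\in T_{v,j}$, and real numbers $w_j\in[-2\rho,2\rho]$ for
$j\in\{1,\dots,m\}$. The number of $v$ and the positions of the $t_j$ are stored at
scale $\rho$. The \emph{point} of the query is $z=(t_j+w_j)_j$, and its
\emph{answer} is $\min\{\rho,E_{P_v}(z)\}$.
\end{definition}

\begin{prop}\label{prop:search}
For every $l\in\{0,\dots,J-1\}$ there is a random circuit of cost $O(R)$ which
returns the answer to any given query of level $l$ with probability
$1-O(K^{-1/2})$.
\end{prop}

\begin{proof}
We use downward induction on $l$ and write $q=q_l$. We describe the computation on
the event that no random operation fails. At scale $0$ the circuit returns $0$, so
let $\rho>0$.

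\emph{Step 1: Distances to the thresholds.} Look up the integer entries of the
record of $v$. Since $10\rho\le10\cdot3^J\le2Q$, Lemma~\ref{lem:load} provides
$\min\{10\rho,g\}$ for all gaps $g$. For $t\in T_{v,j}$ let $\hat t$ be the sum of
these truncated gaps below $t$. Either $\hat t_j-\hat t=t_j-t$, or both differences
have the same sign and absolute value at least $10\rho$. Selecting $\hat t_j$, we
thus obtain
\[
 \clip_{-8\rho,8\rho}(z_j-t)=\clip_{-8\rho,8\rho}(\hat t_j-\hat t+w_j)
 \qquad\text{for all }j\text{ and }t\in T_{v,j}.
\]

\emph{Step 2: A lower estimate.} Selection and Lemma~\ref{lem:max}, applied to the
boxes, yield
\[
 G=\max_{k\in P_v}\min_j\clip_{0,\rho}(z_j-\up_{k,j}),
\]
with $G=0$ if $P_v$ is empty. Write the answer as $G+e$. Since $\up_k\ge a_k$, we
have $e\in[0,\rho]$. At level $J-1$ we have $\up_k=a_k$ and return $G$. From now on
let $l<J-1$ and $z'=z-G\one$. The numbers $\clip_{-7\rho,7\rho}(z'_j-t)$ are
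available, and so is, for each box,
\[
 u_k=\Bigl(\min_j\clip_{0,\rho}(z_j-\lo_{k,j})-G\Bigr)_+.
\]
Call a child $(j,(t^-,t^+))$ \emph{critical} if $t^-<z'_j\le t^+$. There are at
most $m$ critical children. If $u_k>0$, then $z'_j>\lo_{k,j}$ for all $j$. Also
$G<\rho$, so the definition of $G$ gives $z'_j\le\up_{k,j}$ for some $j$. Hence
\begin{equation}\label{eq:critical}
 \text{every $k\in P_v$ with $u_k>0$ belongs to a critical child.}
\end{equation}
We cannot simply read off the critical children at a useful scale, since $z'_j$ may
be arbitrarily close to a threshold. Instead we make $m^2+m$ \emph{calls}. A call
consists of a scale $\sigma\le3\rho$ and a child whose number is stored at that
scale. Calls which are not needed receive the scale $0$.

\emph{Step 3: The first $m^2$ calls.} Repeat the following $m$ times. Let
$\tau\le q\rho$ be the sum of the current values $u_k$ over the distinct boxes, and
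move the number of $v$ and the boxes to scale $\tau$. Compare the numbers $3qu_k$
with $\xi\tau$. If $\tau>0$, at least one of them is larger, and we choose the
first such box. Its current value $u_k$ is positive. Call the at most $m$ children
belonging to this box at scale $\min\{\rho,\tau\}$. Then replace $u_k$ by $0$ for
all boxes which belong to one of these children. This is possible at scale $\tau$
because all current values are at most $\tau$.

By \eqref{eq:critical}, each repetition with $\tau>0$ calls a critical child which
has not been called before. So all values vanish after $m$ repetitions. Considering
the repetition in which $u_k$ is replaced by $0$, we see that
\begin{equation}\label{eq:called}
 \text{every $k$ with $u_k>0$ belongs to a child called at a scale
 $\sigma\ge u_k$,}
\end{equation}
where $u_k\le\rho$ again denotes the original value.

\emph{Step 4: The remaining $m$ calls.} For each $j$ put
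\[
 h_j=\sum_{(t^-,t^+)}\bigl(\min\{z'_j-t^-,t^+-z'_j\}\bigr)_+,
\]
where the sum runs over consecutive elements of $T_{v,j}$. At most one term is
nonzero, and it is at most $|z'_j-t_j|\le3\rho$. So the terms can be computed from
the clipped distances of Step 2. They are precisely the bits
$[z'_j\in(t^-,t^+)]$ stored at scale $h_j$. Call the child $(j,(t^-,t^+))$ which
they indicate at scale $h_j$.

\emph{Step 5: Executing the calls.} Consider a call of scale $\sigma>0$. For each
$j$, use Lemma~\ref{lem:compare} at scale $\sigma$ to find the largest
$t'_j\in T_{v,j}$ with $t'_j-z'_j\le\xi\sigma$. The clipped distances suffice,
because $\xi\sigma<6\rho$. If for some $j$ there is no such threshold, cancel the
call by moving to scale $0$. Otherwise select
$w'_j=\clip_{-2\sigma,2\sigma}(z'_j-t'_j)$, and find the position of $t'_j$ among
the thresholds of the child from its record. This is a query of level $l+1$ with
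scale $\sigma$. Its point $\tilde z$ satisfies
\[
 \tilde z_j=\min\{z'_j,t'_j+2\sigma\}\le z'_j.
\]
Apply the induction hypothesis to all calls, let $Y\ge0$ be the largest answer, and
return $\min\{\rho,G+Y\}$.

\emph{Step 6: Correctness.} Monotonicity and \eqref{eq:shift} give
$G+Y\le G+E_{P_v}(z')=E_{P_v}(z)$. It remains to prove $Y\ge e$, and we may assume
$e>0$. Let $k\in P_v$ attain $E_{P_v}(z)$. Then $u_k\ge e$ and
$z'_j-a_{k,j}\ge e$ for all $j$. In particular, $z'_j>\min T_{v,j}$, so no call is
cancelled. Among the calls to children which contain $k$, choose one of maximal
scale $\sigma$. By \eqref{eq:called}, such a call exists and $\sigma\ge e$. We claim
that its point satisfies $\tilde z_j-a_{k,j}\ge e$ for all $j$.

The claim is clear if $\tilde z_j=z'_j$. Otherwise
$z'_j>\tilde z_j=t'_j+2\sigma$, and it suffices to show $a_{k,j}\le t'_j$. Suppose
that $a_{k,j}>t'_j$. Then $t'_j$ has a successor $t^+$ in $T_{v,j}$, and
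$t^+-z'_j>\xi\sigma\ge\sigma$ by the choice of $t'_j$. Thus
\[
 t'_j<a_{k,j}<z'_j<t^+\qquad\text{and}\qquad h_j>\sigma.
\]
So Step 4 calls a child containing $k$ at a scale larger than $\sigma$, a
contradiction. This proves the claim, and the answer to the chosen call is at
least $e$.

\emph{Step 7: Cost.} Apart from the recursion we have used $O(1)$ lookups of cost
$O(R)$, one maximum of cost $O(q^{m+1})=O(\sqrt K)$, and selections and changes of
scale of total cost $O(qr+r^2)=O(\sqrt K)$. These take $O(1)$ rounds. We have
applied Lemma~\ref{lem:load} once and Lemma~\ref{lem:compare} to
$O(q+r)=O(\sqrt K)$ numbers, so the failure probability is $O(K^{-1/2})$. Since
there are $m^2+m=O(1)$ calls and $J=O(1)$ levels, the same bounds hold for the
whole circuit.
\end{proof}

\begin{prop}\label{prop:upper}
Let $K\in\N$, $b\in[1,\infty]$, $Q\ge\max\{K,2\}$, and $F\in\cF(K,b)$. Then $F$ is
the realization of a DNN with $O(1)$ hidden layers,
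$O(\min\{K,\sqrt K+b/\log_2Q\})$ neurons, and parameters bounded by $Q^{O(1)}$.
\end{prop}

\begin{proof}
By increasing $K$ by a bounded factor and replacing $Q$ by a bounded power, we may
assume that $K=r^J\le Q$, with $r$ larger than any prescribed constant. By
Lemma~\ref{lem:maxmin} we have to compute $\max_k\min_j(\zeta_j-a_{k,j})$ from
$\zeta=\zeta(x)$. Put $\gamma=\min_j\zeta_j-1$ and $z_j=\min\{\zeta_j-\gamma,2\}$.
For every $k$ the number $\min_j(\zeta_j-\gamma-a_{k,j})$ lies in $[0,1]$, so the
truncation at $2$ does not change it. Hence
\[
 \max_k\min_j(\zeta_j-a_{k,j})=\gamma+\min\{1,E_{\{1,\dots,K\}}(z)\}.
\]
Since $z\in[1,2]^m$, the last term is the answer to the query at the root with
$\rho=1$, $t_j=\min_ka_{k,j}$, and $w_j=z_j-t_j$. Proposition~\ref{prop:search}
thus gives a random DNN of the asserted size which is correct at each fixed $x$
with probability $1-O(K^{-1/2})$. By Lemma~\ref{lem:median}, the median of $O(1)$
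of its values equals $F$ on all of $\R^d$.
\end{proof}

\subsection{Representations with the optimal leading constant}\label{ss:constant}

\begin{prop}\label{prop:constant}
Let $\kappa=1/(6m+6)$ and let $K$ be sufficiently large in terms of $d$. Then every
$F\in\cF(K,\infty)$ is the realization of a DNN with $O(1)$ hidden layers,
$(d+1)K+O(K^{1-\kappa}\ln K)$ neurons, and parameters bounded by $1$.
\end{prop}

\begin{proof}
Let $Q=K$, $n=\lceil K^\kappa\rceil$, and $f_k(x)=y_k-\|x-p_k\|_1$, and let $a_k$ be
as in Lemma~\ref{lem:maxmin}. There are at most $(K+1)^m$ sets of the form
$\{k\colon a_{k,j}<z_j\text{ for all }j\}$ with $z\in\R^m$. A sample of $s$
independent uniform indices misses a given set of more than $n$ indices with
probability at most $\exp(-sn/K)$. Hence there is a nonempty set $P$ of
$O(K^{1-\kappa}\ln K)$ indices which meets all sets of this form with more than $n$
elements. Put
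\[
 G=\max_{k\in P}f_k\qquad\text{and}\qquad e_k=(f_k-G)_+.
\]
Then $F=G+\max_ke_k$. For every $x$ the set $\{k\colon e_k(x)>0\}$ has the above
form and misses $P$, so it has at most $n$ elements.

The first part of the DNN is deterministic. It computes $G$ by
Proposition~\ref{prop:upper} with $O(|P|)$ neurons. The next layer contains the
$dK$ neurons $(x_i-p_{k,i})_+$. Since $|t|=2t_+-t$, the layer after it can contain
the $K$ neurons $e_k$. Carrying $x$ and $G$ along takes $O(1)$ neurons per layer.

The second part is random. Let $q=n^3$ and choose a map
$\pi\colon\{1,\dots,K\}\to\{1,\dots,q\}$ uniformly at random. Let $\nu_{k,j}$ be the
rank of $a_{k,j}$ among $a_{1,j},\dots,a_{K,j}$, with ties broken arbitrarily, and
let $\nu_{k,j,c}$ be its binary digits. The inputs of the second part are the
$O(q\ln K)$ linear combinations
\[
 \rho=\sum_ke_k,\qquad u_i=\sum_{\pi(k)=i}e_k,\qquad
 u_{i,j,c}=\sum_{\pi(k)=i}\nu_{k,j,c}\,e_k.
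\]
Using one copy of $\xi$, store the bits $\beta_i=[3nu_i>\xi\rho]$ and
$[3nu_{i,j,c}>\xi\rho]$ at scale $\rho$.

Fix $x$. With probability at least $1-1/n$ the map $\pi$ is injective on
$\{k\colon e_k>0\}$. In this case each $i$ with $\beta_i=1$ satisfies $u_i=e_k$ for
a single $k$ with $\pi(k)=i$, and its other bits are the digits of the ranks
$\nu_{k,j}$. By Lemma~\ref{lem:maxmin}, $e_k$ is the minimum over $j$ of
nonincreasing functions of these ranks. If $\rho>0$, the largest $e_k$ is at least
$\rho/n$, so it satisfies $\beta_{\pi(k)}=1$. Lemma~\ref{lem:max} therefore returns
$\max_ke_k$, and it does so for $\rho=0$ as well. The cost is
$O(q\ln K+q^{m+1})=O(\sqrt K)$, and the failure probability is $O(K^{-\kappa})$.

By Lemma~\ref{lem:median}, $F$ is the median of $O(1)$ such DNNs. They have the
same first part, which we include only once. The parameters are bounded by
$K^{O(1)}$, and Lemma~\ref{lem:rescale} with $B=1$, $w=\lceil\sqrt K\rceil$, and
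$p=O(1)$ completes the proof.
\end{proof}

\section{Overall analysis of the number of neurons}\label{sec:overall}

In Subsection~\ref{ss:main} we match the bounds of Sections~\ref{sec:lower}
and~\ref{sec:upper}. The depth and the parameter bound turn out to matter only
through the quantity $\Lambda$ of Lemma~\ref{lem:scale}, which measures how strongly
a DNN can amplify a signal. Subsection~\ref{ss:consequences} draws two consequences
for Lipschitz continuous functions.

\subsection{The trade-off between neurons, depth, and parameter size}\label{ss:main}

\begin{theorem}\label{thm:main}
There exists $C\in\N$, depending only on $d$, such that the following holds. Let
$K,N,H\in\N$ with $H\le N$, let $b\in[1,\infty]$, $B\in[1,\infty)$, and put
$\Lambda=(B(1+N/H))^H$.
\begin{enumerate}[(i)]
\item Assume that $K\le N^2$, and that $K\le N$ or $b\le N\log_2\Lambda$. Then
\[
 \nn(K,b,B,CH)\le CN.
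\]
\item Assume that $b\ge\log_2(2K)$ and $\nn(K,b,B,H)\le N$. Then $K\le CN^2$, and
\[
 (d+1)K-1\le N\qquad\text{or}\qquad b\le CN\log_2\Lambda.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Bernoulli's inequality gives $\Lambda\ge1+N\ge2$. Thus (ii) follows from
Lemma~\ref{lem:count} and Proposition~\ref{prop:lower}.

For (i), apply Proposition~\ref{prop:upper} with $Q=\Lambda^2\ge\max\{K,2\}$. We
obtain a DNN with $O(N)$ neurons, at most $c$ hidden layers, and parameters bounded
by $\Lambda^c$, where $c\in\N$ depends only on $d$. Let
$w=\lceil1+N/H\rceil\le3N/H$ and $p=c(c+1)H$. Then $(Bw)^p\ge\Lambda^{c(c+1)}$ and
$2wp=O(N)$, so Lemma~\ref{lem:rescale} proves (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
We begin with the upper bounds. Every $F\in\cF(K,\infty)$ lies in $\cF(K,b')$ for
some finite $b'$. Hence (i) follows from Theorem~\ref{thm:main}(i) with
$N=\lceil\sqrt K\rceil$, $H=1$, and $B=2^{b'}$. Item (ii) follows from
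Proposition~\ref{prop:constant} for large $K$, and from Theorem~\ref{thm:main}(i)
with $N=K$ and $H=B=1$ for the remaining $K$. For (iii), let $N=H$ be the ceiling of
the minimum in the statement and note that $N\log_2\Lambda=N^2\log_2(2B)$. For
(iv), take $H=1$ and
$N=\min\{K,\lceil2\sqrt K+2b/\log_2(2BK)\rceil\}$. If $N<K$, then
$\Lambda^2\ge2BK$ and hence $N\log_2\Lambda\ge b$.

The lower bound in (i) is Lemma~\ref{lem:count}. In the other items let $N$ be the
value of $\nn$ in question. A DNN with at most $N$ neurons has at most $N$ hidden
layers, so Theorem~\ref{thm:main}(ii) applies with $\min\{H,N\}$ in place of $H$.
For $b=\infty$ it gives $N\ge(d+1)K-1$, which is (ii). In (iii) and (iv) there is
nothing to prove if $N\ge K$. If $N<K$, we obtain $K=O(N^2)$ and
$b=O(N\log_2\Lambda)$. Here $\log_2\Lambda=N\log_2(2B)$ in (iii) and
$\log_2\Lambda\le H\log_2(2BK)$ in (iv). Solving for $N$ finishes the proof.
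\end{proof}

\subsection{Interpolation and approximation of Lipschitz functions}
\label{ss:consequences}

Lipschitz constants below refer to $\|\cdot\|_1$.

\begin{cor}\label{cor:interpolation}
Let $L>0$ and let $(p_k,y_k)\in\R^d\times\R$, $k\in\{1,\dots,K\}$, satisfy
$|y_k-y_l|\le L\|p_k-p_l\|_1$ for all $k,l$. Then there exists a DNN $\Phi$ with
$O(1)$ hidden layers and $O(\sqrt K)$ neurons whose realization is $L$-Lipschitz on
$\R^d$ and satisfies $\Phi(p_k)=y_k$ for all $k$.
\end{cor}

\begin{proof}
The function $\max_k(y_k-L\|x-p_k\|_1)$ is $L$-Lipschitz and interpolates the data.
After translating and rescaling its input and output, it belongs to
$\cF(K,\infty)$. Apply Theorem~\ref{thm:intro}(i).
\end{proof}

\begin{cor}\label{cor:approx}
Let $f\colon[0,1]^d\to[0,1]$ be $1$-Lipschitz and let $\varepsilon\in(0,1]$. Then
there exists a DNN $\Phi$ with $O(1)$ hidden layers, $O(\varepsilon^{-d/2})$
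neurons, and parameters bounded by $1$ whose realization is $1$-Lipschitz on $\R^d$
and satisfies $\sup_{x\in[0,1]^d}|\Phi(x)-f(x)|\le\varepsilon$.
\end{cor}

\begin{proof}
Let $b=\lceil\log_2((d+1)/\varepsilon)\rceil$. Let the $p_k$ be the $K=(2^b+1)^d$
points of $2^{-b}\Z^d\cap[0,1]^d$, and put $y_k=2^{-b}\lfloor2^bf(p_k)\rfloor$. The
resulting $F\in\cF(K,b)$ is $1$-Lipschitz. Every point of the cube is within
distance $d2^{-b-1}$ of some $p_k$, so $f-(d+1)2^{-b}\le F\le f$ on $[0,1]^d$. Apply
Theorem~\ref{thm:main}(i) with $N=\lceil\sqrt K\rceil\ge b$ and $H=B=1$.
\end{proof}

The fully connected DNN of Corollary~\ref{cor:approx} has $O(\varepsilon^{-d})$
parameters and bounded depth, compared with $O(\varepsilon^{-2d})$ parameters and
depth of order $\log(1/\varepsilon)$ in \cite[Corollary 4.9]{JR}. Slightly smaller
networks are known if the parameters and the Lipschitz constant are left
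unrestricted \cite{SYZ}. Corollary~\ref{cor:approx} keeps both under control.

\end{document}
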